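# Risk rates for chains with infinite memory: the limits of the string formula

Claude

*Autonomous unpublished manuscript*

**Abstract**

Scheffel and von Weizsäcker computed the exponential rate of the Bayes risk for two irreducible finite Markov chains with arbitrary zeroes. We determine how much memory their result tolerates. Consider two laws on a finite alphabet whose transition probabilities depend on the past beyond the last $k$ letters by at most $v_k$. If $v_k$ decays superexponentially, the rate exists and is obtained by applying their formula to Markov minorants. If $v_k\le e^{-\gamma k}$ with $\gamma>0$, the lower and upper exponents $a\le b$ of the risk satisfy $1/a\le 1/b+1/(b+\gamma)$. Every pair $0<a<b<\infty$ satisfying this strictly occurs for stationary mixing laws on three letters. For the Hellinger sums, and for the inequality $b\le 2a$, there is a second sharp threshold. It is governed by the iterated logarithm.

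Keywords: Chain of infinite order, Bayes risk, Rényi divergence rate, Continuity rate.

## 1 Introduction

Chernoff [Che52] found the rate at which the minimal Bayes risk $B_n$ of a simple alternative tends to zero for iid. observations, and Koopmans [Koo60] treated Markov processes under positivity assumptions. Scheffel and von Weizsäcker [SW97] allowed two irreducible transition matrices $\pi_0,\pi_1$ with different zeroes. They proved

$$\lim_{n\to\infty}\frac1n\log B_n=\max_I\ \inf_{0<t<1}\log\rho(M_t^I),\qquad M_t(x,y)=\pi_0(x,y)^t\pi_1(x,y)^{1-t}. \tag{1}$$

Here $\rho$ is the spectral radius. The sets $I$ are the *strings*: unions of communicating classes of $\pi_0\wedge\pi_1$ which one path can visit. They observed that (1) is discontinuous in the matrices, and they closed by announcing an extension to more general processes.

The discontinuity is an obstacle to such an extension. A process with rapidly fading memory is a small perturbation of a Markov chain of high order, but a small perturbation can create a new string. We measure this obstacle exactly.

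Let $v_k$ be the continuity rate of the two laws (section 2). Let $a$ and $b$ be the lower and upper limits of $-\frac1n\log B_n$. There are three regimes.

* If $v_k^{1/k}\to0$, then $a=b$ and (1) extends (Theorem 1). No slower decreasing bound on $v_k$ guarantees $a=b$ (Corollary 1).
* If $v_k\le e^{-\gamma k}$ with $\gamma>0$, then
$$\frac1a\le\frac1b+\frac1{b+\gamma}$$
(Theorem 2). This lower bound for $a$ is best possible (Theorem 3).
* Subexponential bounds are divided by a condition along the tower $1,2,4,16,65536,\dots$ If $v_k\le\exp(-k/(1+\log^*k)^p)$ with $p\le1$, then $b\le2a$ and the Rényi divergence rates of orders $0<t<1$ exist. For $p>1$ they may all fail to exist, and one may have $a<\infty=b$ (Theorems 2 and 4).

The positive results assume no stationarity, irreducibility or absolute continuity.

The closest earlier work beyond Markov chains rests on decoupling. Hiai, Mosonyi and Ogawa [HMO08] use a factorization property. Cuneo, Jakšić, Pillet and Shirikyan [CJPS19] treat stationary laws with absolutely continuous marginals which satisfy their selective symmetric decoupling condition. They show that the risk rate exists and equals the minimum over $t$ of the rates of the Hellinger sums. That identity already fails in Example 1 of [SW97], so the effect of strings lies outside their framework.

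Rényi divergence rates of Markov sources were computed in [RAC01]. Shields [Shi93] gave examples without a relative entropy rate, and Bryc and Dembo [BD96] gave mixing sequences without a large deviation principle. We know of no earlier version of the inequality or the two thresholds above.

Some of our tools have ancestors. Markov minorants and random ranges of dependence come from [Kal90] and [CFF02]. Blocks which store their own address inside a larger block are familiar from hierarchical tilings [DRS12]. Towers also appear, for a different problem, in finitary colouring [HSW17].

## 2 Notations

Let $S$ be a finite alphabet and let $P_0,P_1$ be probability measures on $S^{\mathbb N}$. For a word $w$ we write $P_\theta(w)$ for the probability that the sequence begins with $w$, and $P_\theta(z|u)=P_\theta(uz)/P_\theta(u)$. Prefixes of $w$ are denoted by $w_{<j}$ and $w_{\le j}$. Let $\mathcal L$ be the set of words with positive probability under both laws, and $\mathcal L_n=\mathcal L\cap S^n$.

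The minimal Bayes risk and the Hellinger sums are

$$B_n=\frac12\sum_{w\in S^n}P_0(w)\wedge P_1(w),\qquad Z_n(t)=\sum_{w\in S^n}P_0(w)^tP_1(w)^{1-t}\quad(0<t<1).$$

Both are nonincreasing in $n$, and $2B_n\le Z_n(t)$. The Rényi divergence of order $t$ is $\frac1{t-1}\log Z_n(t)$. We put

$$a=\liminf_{n\to\infty}-\frac1n\log B_n,\qquad b=\limsup_{n\to\infty}-\frac1n\log B_n .$$

**Definition 1:** *For $k\ge1$ let $v_k$ be the supremum of $|P_\theta(s|u)-P_\theta(s|u')|$ over $\theta\in\{0,1\}$, $s\in S$, and all words $u,u'$ of positive $P_\theta$-probability with a common suffix of length $k$. Put*
$$\gamma=\liminf_{k\to\infty}-\frac1k\log v_k\in[0,\infty].$$

The sequence $v_k$ is nonincreasing, and it vanishes for homogeneous Markov chains.

Let $W_k$ be the set of suffixes of length $k$ of words in $\mathcal L$. For $x\in\bigcup_kW_k$ set

$$p_\theta(s|x)=\inf\{P_\theta(s|u):u\in\mathcal L\text{ ends in }x\},$$

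and set $p_\theta(s|x)=0$ for other words $x$. The *minorant of order $k$* is the substochastic $W_k\times W_k$ matrix $\pi_{k,\theta}$ with entry $p_\theta(s|x)$ at $(x,y)$ if $xs$ ends in $y$, and with zero entries elsewhere. Let

$$M_{k,t}(x,y)=\pi_{k,0}(x,y)^t\,\pi_{k,1}(x,y)^{1-t}.$$

This matrix is substochastic by Hölder's inequality.

Consider the graph of the positive entries of $\pi_{k,0}\wedge\pi_{k,1}$. A *class* is a strongly connected component which contains a cycle. Following [SW97], a *string* of order $k$ is a nonempty union of classes which are all visited by one path. The superscript $I$ denotes restriction to $I\times I$.

**Definition 2:** *With $I$ running over the strings of order $k$, let*

$$c_k=-\max_I\inf_{0<t<1}\log\rho(M_{k,t}^I),\qquad c=\inf_kc_k,\qquad \Lambda(t)=\sup_k\log\rho(M_{k,t}).$$

*If there is no string of order $k$, then $c_k=\infty$ and $\rho(M_{k,t})=0$.*

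Thus $c\in[0,\infty]$ and $\Lambda(t)\in[-\infty,0]$. Finally let $T_0=1$, $T_{j+1}=2^{T_j}$ and $\log^*k=\min\{j:T_j\ge k\}$. We use the conventions $1/0=\infty$ and $1/\infty=0$.

## 3 The risk rate under superexponential forgetting

We use the following case of Theorem 2 in [SW97].

**Proposition 1:** *Consider two Markov chains on a finite set with different irreducible transition matrices $\pi_0,\pi_1$ and a common strictly positive initial distribution. Then (1) holds, where $I$ runs over all strings of $\pi_0\wedge\pi_1$ and an empty maximum is $-\infty$.*

Our first result extends this formula to infinite memory.

**Theorem 1:** *If $\gamma=\infty$, then*

$$\lim_{n\to\infty}\frac1n\log B_n=-c=\sup_k\ \max_I\ \inf_{0<t<1}\log\rho(M_{k,t}^I).$$

**Remark 1:** As in [SW97], one may pass to finitely many parameters and to the entropy risk. For a fixed positive prior, the Bayes risk lies within constant factors of the largest binary risk. The entropy risk is at least the Bayes risk, and by Fano's inequality it has the same lower and upper exponents. So if every pair has $\gamma=\infty$, both risks have the largest of the pairwise rates.

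## 4 Extensions and their limits

Theorem 1 is the endpoint of an inequality which holds under a much weaker hypothesis.

**Definition 3:** *The pair $(P_0,P_1)$ satisfies the* **tower condition** *if there is a nonincreasing function $\psi:\mathbb N\to(0,\infty)$ such that*

$$v_k\le e^{-k\psi(k)}\ \text{ for all large }k,\qquad\text{and}\qquad\sum_j\psi(T_j)=\infty .$$

If $\gamma>0$, this holds with a constant $\psi$.

**Theorem 2:** *Assume the tower condition.*

*a) We have $a\le b\le c$ and*
$$\frac1a\le\frac1c+\frac1{c+\gamma}\le\frac1b+\frac1{b+\gamma}.$$
*In particular $b\le2a$.*

*b) For every $0<t<1$ we have $\lim_n\frac1n\log Z_n(t)=\Lambda(t)$.*

The inequality in a) cannot be improved.

**Theorem 3:** *Let $0<\gamma_0<\infty$ and $0<a_0<b_0<\infty$ satisfy*
$$\frac1{a_0}<\frac1{b_0}+\frac1{b_0+\gamma_0}.$$
*Then there are stationary mixing laws on three letters, with $P_1$ an irreducible Markov chain, such that $(a,b,\gamma)=(a_0,b_0,\gamma_0)$. Given an infinite set $D\subset\mathbb N$, one can also arrange that $v_k\le e^{-\gamma_0d(k)}$ for all $k$, where $d(k)=\min\{d\in D:d\ge k\}$.*

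The divergence in the tower condition cannot be dropped either.

**Theorem 4:** *Let $\psi:\mathbb N\to(0,\infty)$ be nonincreasing with $\sum_j\psi(T_j)<\infty$. Then there are stationary mixing laws on nine letters, with $P_1$ iid., such that $v_k\le e^{-k\psi(k)}$ for all $k$, $a<\infty=b$, and for every $0<t<1$*
$$\liminf_{n\to\infty}\frac1n\log Z_n(t)=-\infty<\limsup_{n\to\infty}\frac1n\log Z_n(t).$$

Together these results give two exact criteria. In both, "all pairs" means all pairs of laws on finite alphabets. It may be replaced by "all stationary mixing pairs".

**Corollary 1:** *a) Let $(\omega_k)$ be positive and nonincreasing. The risk rate exists for all pairs with $v_k\le\omega_k$ for all $k$ if and only if $\omega_k^{1/k}\to0$.*

*b) Let $\psi$ be positive and nonincreasing, and let $0<t<1$. The limit of $\frac1n\log Z_n(t)$ exists for all pairs with $v_k\le e^{-k\psi(k)}$ for all $k$ if and only if $\sum_j\psi(T_j)=\infty$. The same condition is necessary and sufficient for $b\le2a$ to hold for all these pairs.*

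**Proof:** Part b) and the sufficiency in a) follow directly from Theorems 1, 2 and 4. If $\omega_k^{1/k}\not\to0$, then $D=\{k:\omega_k\ge e^{-\gamma_0k}\}$ is infinite for some $\gamma_0\in(0,\infty)$. Theorem 3 gives a pair with $a<b$ and $v_k\le e^{-\gamma_0d(k)}\le\omega_{d(k)}\le\omega_k$. *q.e.d.*

## 5 Proofs of Theorems 1 and 2

It suffices to prove Theorem 2, since for $\gamma=\infty$ its part a) gives $a=b=c$.

The idea is to find pieces of a word which can be repeated at will, because such pieces are controlled by strings. A very unlikely step may depend on a long stretch of the past and so prevent repetitions there. But a stretch of length $\ell$ then costs a factor of about $e^{-\gamma\ell}$ in probability.

### I. Lower bounds

**Lemma 1:** *For any two laws, $b\le c$ and $\liminf_n\frac1n\log Z_n(t)\ge\Lambda(t)$. Moreover $\Lambda(\frac12)\le-c/2$.*

**Proof:** Fix $k$ with $W_k\ne\emptyset$ and add two states $\partial_0,\partial_1$. Under the parameter $\theta$, move inside $W_k$ according to $\frac12\pi_{k,\theta}$ and send the remaining mass to $\partial_\theta$. From $\partial_\theta$ go to $\partial_{1-\theta}$, and from there to a uniform point of $W_k$.

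These two stochastic matrices are irreducible and different. They share no transition involving a new state. We apply Proposition 1 and cancel the factor $\frac12$ on both sides. This gives

$$\frac1n\log\sum_{x_0,\dots,x_n\in W_k}\ \min_\theta\prod_{i=1}^n\pi_{k,\theta}(x_{i-1},x_i)\longrightarrow-c_k. \tag{2}$$

For each $x\in W_k$ fix $u_x\in\mathcal L$ ending in $x$. A path from $x$ which contributes to (2) spells a word $z$ with $u_xz\in\mathcal L$, and $P_\theta(z|u_x)$ is at least the $\pi_{k,\theta}$-weight of the path. Different paths from $x$ spell different words. Since $B_n\ge B_{n+|u_x|}$ for each $x$, the risk $B_n$ is at least a positive constant times the sum in (2). Hence $b\le c_k$.

In the same way $Z_n(t)$ is at least a positive constant times the sum of the entries of $(M_{k,t})^n$. This gives the second assertion.

For a class $E$, the Cauchy–Schwarz inequality applied to sums over paths gives
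$$\rho(M^E_{k,1/2})^2\le\rho(M^E_{k,t})\,\rho(M^E_{k,1-t})\le\rho(M^E_{k,t}).$$
Take the infimum over $t$ and the maximum over $E$. Every class is a string, so $2\log\rho(M_{k,1/2})\le-c_k\le-c$. *q.e.d.*

### II. Loops

For $x\in W_k$ and a nonempty word $z$ put

$$p_\theta(z|x)=\prod_{j}p_\theta(z_j|xz_{<j}),\qquad f_t(z|x)=p_0(z|x)^tp_1(z|x)^{1-t}.$$

Call $z$ *safe after $x$* if $p_0(z|x)p_1(z|x)>0$. In that case $uz\in\mathcal L$ for every $u\in\mathcal L$ ending in $x$, by induction over the letters of $z$.

Write $x\Rightarrow y$ if $xz$ ends in $y$ for some $z$ which is safe after $x$. A *loop at $x$* is such a word $z$ with $y=x$. Let $F_t(x,m)$ be the sum of $f_t(z|x)$ over all loops at $x$ of length $m$.

**Lemma 2:** *a) $F_t(x,m)\le e^{m\Lambda(t)}$.*

*b) Let $x_1\Rightarrow\dots\Rightarrow x_r$ in $W_k$, and suppose that there is a loop of length $n_l$ at $x_l$ for each $l$. Then*
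$$\inf_{0<t<1}\prod_{l=1}^rF_t(x_l,n_l)\le e^{-c(n_1+\dots+n_r)}.$$

**Proof:** In the situation of b) we find a string $I$ of some order $K$ such that

$$F_t(x_l,n_l)\le\rho(M^I_{K,t})^{n_l}\qquad\text{for all }l\text{ and }t. \tag{3}$$

This implies b). The case $r=1$ gives a), which is trivial if there is no loop.

Fix words which witness the relations $x_l\Rightarrow x_{l+1}$. Choose $K$ such that $K-k$ exceeds their lengths and all $n_l$.

Suppose that $y\in W_K$ ends in $x\in W_k$, and that $z$ is safe after $x$ with $|z|\le K-k$. Appending $z$ to $y$ traces a path in $W_K$. The state before its $j$-th step ends in $xz_{<j}$, so the infimum defining that transition is taken over a subset of the words which define $p_\theta(z_j|xz_{<j})$. The $\pi_{K,\theta}$-weight of the path is therefore at least $p_\theta(z|x)$.

Fix a loop $z^{(l)}$ of length $n_l$ at $x_l$. Let $\zeta_l$ be its $K$-fold repetition, and let $y_l$ be the suffix of $\zeta_l$ of length $K$. Then $y_l\in W_K$, it ends in $x_l$, and $\zeta_l$ leads from every state ending in $x_l$ to $y_l$ with positive weight for both parameters. Thus $y_l$ lies in a class and leads to $y_{l+1}$. These classes form a string $I$.

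Any $N$ loops of length $n_l$ at $x_l$, followed by $\zeta_l$, give a closed path at $y_l$. Such a path stays in $I$. Hence

$$F_t(x_l,n_l)^N f_t(z^{(l)}|x_l)^K\le(M^I_{K,t})^{(N+K)n_l}(y_l,y_l)\le\rho(M^I_{K,t})^{(N+K)n_l}.$$

Take $N$-th roots and let $N\to\infty$ to get (3). *q.e.d.*

### III. Finding loops in a word

From now on assume the tower condition. Then $\psi(T_j)\ge j^{-2}$ infinitely often, so $v_k\to0$. Fix $0<\varepsilon<\frac14$ and put $C=-\log(1-e^{-\varepsilon})$.

Let $w\in\mathcal L_n$. The *cost* and the *range* of step $j$ are

$$\sigma_j=-\log\big(P_0(w_j|w_{<j})P_1(w_j|w_{<j})\big),\qquad \ell_j=\min\{\ell\ge1:v_\ell\le e^{-\sigma_j-C}\}.$$

By minimality,

$$\sigma_j+C>-\log v_\ell\qquad\text{for }1\le\ell<\ell_j. \tag{4}$$

Given $k$, the *positions* are the integers $k\le i\le n$. The *state* $x(i)\in W_k$ is the suffix of $w_{\le i}$ of length $k$. Step $j$ *blocks* position $i$ if $i<j$ and $k+j-1-i<\ell_j$. A step blocks at most $\ell_j$ positions, and it blocks none if $\ell_j\le k$.

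Let $i<i'$ be positions such that no step $j\le i'$ blocks $i$, and let $z=w_{i+1}\dots w_{i'}$. Then

$$P_\theta(z|w_{\le i})\le e^{\varepsilon|z|}\,p_\theta(z|x(i))\qquad(\theta=0,1). \tag{5}$$

Indeed, for $i<j\le i'$ the context $x(i)w_{i+1}\dots w_{j-1}$ has length at least $\ell_j$. The corresponding factor of $p_\theta(z|x(i))$ is therefore at least
$$P_\theta(w_j|w_{<j})-v_{\ell_j}\ge(1-e^{-C})P_\theta(w_j|w_{<j})=e^{-\varepsilon}P_\theta(w_j|w_{<j}).$$
In particular $x(i)\Rightarrow x(i')$, and $z$ is a loop if $x(i)=x(i')$.

**Lemma 3:** *Every set $U$ of positions contains elements $i_1<i_1'<\dots<i_r<i_r'$, with $0\le r\le|S|^k$, such that $x(i_l)=x(i_l')$ for all $l$ and $\sum_l(i_l'-i_l)\ge|U|-|S|^k$.*

**Proof:** Take the first element of $U$ and the last element with the same state. Remove the closed interval between them from $U$ and repeat. Each round eliminates a state, so at most $|S|^k$ intervals cover $U$. Discard those which are single points. *q.e.d.*

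For $u\in\mathcal L$ put $q_t(s|u)=P_0(s|u)^tP_1(s|u)^{1-t}$, and put $q_t(s|u)=0$ otherwise. Then $\sum_sq_t(s|u)\le1$.

We shall use the following *summation rule*. Cut $\{1,\dots,n\}$ into fixed segments. Give each segment a nonnegative weight which depends only on the letters up to its end. Suppose that the sum of the $l$-th weight over the letters of its segment is at most $C_l$, whatever precedes it. Then the sum over all words of the product of the weights is at most $\prod_lC_l$. This follows by summing from right to left.

**Lemma 4:** *Fix $k$ and $0<\lambda<1$. Let $G_n$ be the set of $w\in\mathcal L_n$ with at least $(1-\lambda)n$ unblocked positions. Then*
$$\limsup_{n\to\infty}\frac1n\log\sum_{w\in G_n}P_0(w)\wedge P_1(w)\le-(1-\lambda)c+\varepsilon .$$

**Proof:** Apply Lemma 3 to the unblocked positions, and record the $i_l$, the $i_l'$ and the states $x_l=x(i_l)$. For large $n$ we have $r\ge1$. The number of possible records is polynomial in $n$.

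Fix a record which occurs, and put $n_l=i_l'-i_l$. By (5) the hypotheses of Lemma 2 b) hold. For any $t$, bound $P_0\wedge P_1$ by $P_0^tP_1^{1-t}$. Use (5) on the loops and the weight $q_t$ on all other steps. By the summation rule, the words with this record contribute at most $e^{\varepsilon n}\prod_lF_t(x_l,n_l)$. The infimum of this over $t$ is at most
$$\exp\big(\varepsilon n-c\,((1-\lambda)n-|S|^k)\big).$$
*q.e.d.*

### IV. Separation of scales

Let $k<K$. Call step $j$ *long* if $\ell_j>K$. Call $w\in\mathcal L_n$ *$(k,K)$-separated* if

$$\sum_{j:\,k<\ell_j\le K}\ell_j\le\varepsilon n\qquad\text{and}\qquad\#\{j:\ell_j>K\}\le\varepsilon|S|^{-k}n .$$

Put $\kappa(\varepsilon)=\varepsilon+\varepsilon\log|S|+3\mathcal H(2\varepsilon)$, where $\mathcal H$ is the binary entropy function. Then $\kappa(\varepsilon)\to0$ as $\varepsilon\to0$.

**Lemma 5:** *With the sum taken over the $(k,K)$-separated words of length $n$,*
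$$\limsup_{n\to\infty}\frac1n\log\sum_w\ \prod_{j\text{ not long}}q_t(w_j|w_{<j})\le(1-3\varepsilon)\Lambda(t)+\kappa(\varepsilon).$$

**Proof:** Cut the set of positions between $j-1$ and $j$ for every long step $j$. This leaves at most $\varepsilon|S|^{-k}n+1$ pieces. Remove the positions which are blocked by a step that is not long. There are at most $\varepsilon n$ of them.

If $i<i'$ remain and lie in the same piece, then there is no long step in $(i,i']$, so (5) applies. Use Lemma 3 in each piece. For large $n$ we obtain at most $\varepsilon n+|S|^k\le2\varepsilon n$ disjoint loops. They contain no long step, and their total length is at least
$$n-k-\varepsilon n-(\varepsilon n+|S|^k)\ge(1-3\varepsilon)n .$$

Record the set of long steps, the set of starting points of the loops and the set of their end points. Each has at most $2\varepsilon n$ elements, so there are at most $e^{3n\mathcal H(2\varepsilon)}$ records. For a fixed record apply the summation rule with the following weights.

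* A long step has weight $1$, with sum $|S|$.
* A loop segment of length $m$ starting at position $i$ has weight $e^{\varepsilon m}f_t(z|x(i))$ if its content $z$ is a loop at $x(i)$, and weight $0$ otherwise. By Lemma 2 a) the sum is at most $e^{m(\varepsilon+\Lambda(t))}$.
* Every other step has weight $q_t$, with sum at most $1$.

Since $\Lambda(t)\le0$, the total for this record is at most $|S|^{\varepsilon n}\exp(\varepsilon n+(1-3\varepsilon)n\Lambda(t))$. *q.e.d.*

The tower enters in the next lemma. The upper scale $K$ has to be much larger than the number $|S|^k$ of states at the lower scale.

**Lemma 6:** *Given $A>0$ and $k_0\in\mathbb N$, there are finitely many pairs $(k,K)$ with $k_0\le k<K$ which have the following property. For all $n$, every $w\in\mathcal L_n$ with $\sum_j\sigma_j\le An$ is separated for one of these pairs.*

**Proof:** Enlarge $k_0$ so that $v_\ell\le e^{-\ell\psi(\ell)}$ for $\ell\ge k_0$. The indices $i$ with $\psi(T_{i+2})<i^{-2}$ contribute only a finite amount to the divergent series $\sum_i\psi(T_{i+2})$. Also $i^{-2}T_{i+2}|S|^{-T_i}\to\infty$. So there is a finite set $J$ of indices such that

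$$T_i\ge k_0\quad\text{and}\quad T_{i+2}\psi(T_{i+2})\ge\frac{A+C}{\varepsilon}|S|^{T_i}\quad\text{for }i\in J,\qquad\sum_{i\in J}\psi(T_{i+2})>\frac{4(A+C)}{\varepsilon}.$$

We take the pairs $(k,K)=(T_i,T_{i+2})$ with $i\in J$.

By (4), a long step has $\sigma_j+C>K\psi(K)$. Since $\sum_j(\sigma_j+C)\le(A+C)n$, the required bound on the number of long steps holds for each of the pairs.

If $\ell_j>k_0$, then (4) with $\ell=\ell_j-1$ gives $\sigma_j+C\ge\frac12\ell_j\psi(\ell_j)$. Each $\ell_j$ lies in at most two of the intervals $(T_i,T_{i+2}]$. Hence

$$\sum_{i\in J}\psi(T_{i+2})\sum_{j:\,T_i<\ell_j\le T_{i+2}}\ell_j\ \le\ 2\sum_{j:\,\ell_j>k_0}\ell_j\psi(\ell_j)\ \le\ 4(A+C)n .$$

So one of the inner sums is at most $\varepsilon n$. *q.e.d.*

### V. End of the proof of Theorem 2

b) The words with $\sum_j\sigma_j>An$ contribute at most $|S|^ne^{-An\min(t,1-t)}$ to $Z_n(t)$. The other words of $\mathcal L_n$ are covered by Lemmas 6 and 5, because $q_t\le1$ on the long steps. Thus

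$$\limsup_{n\to\infty}\frac1n\log Z_n(t)\le\max\big\{\log|S|-A\min(t,1-t),\ (1-3\varepsilon)\Lambda(t)+\kappa(\varepsilon)\big\}.$$

Let $A\to\infty$ and then $\varepsilon\to0$. Lemma 1 supplies the matching lower bound.

a) Lemma 1 gives $b\le c$. Fix $0<\lambda<1$ and let $\varepsilon$ be so small that $\lambda+2\varepsilon<1$. Choose a finite $g$ with $0\le g<\gamma$, or $g=0$ if $\gamma=0$. By (4) there is a $k_0$, independent of the word, such that $\ell_j>k_0$ implies $\sigma_j\ge g\ell_j$.

Apply Lemma 6 with this $k_0$. Fix one of its pairs $(k,K)$. For a $(k,K)$-separated word let $L$ be the sum of the ranges of its long steps.

If $L\le\lambda n$ and $n$ is large, then at least $(1-\lambda-2\varepsilon)n$ positions are unblocked. Lemma 4 applies to these words.

If $L>\lambda n$, the long steps have total cost at least $g\lambda n$. Therefore

$$P_0(w)\wedge P_1(w)\le\sqrt{P_0(w)P_1(w)}\le e^{-g\lambda n/2}\prod_{j\text{ not long}}q_{1/2}(w_j|w_{<j}).$$

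To these words we apply Lemma 5 and the bound $\Lambda(\frac12)\le-c/2$.

Adding the words of total cost above $An$, we get

$$a\ge\min\Big\{\frac A2-\log|S|,\ \ (1-\lambda-2\varepsilon)c-\varepsilon,\ \ \frac{g\lambda+(1-3\varepsilon)c}2-\kappa(\varepsilon)\Big\}.$$

Let $A\to\infty$, $\varepsilon\to0$ and $g\to\gamma$. Then

$$a\ge\min\Big\{(1-\lambda)c,\ \frac{c+\lambda\gamma}2\Big\}\qquad\text{for all }0<\lambda<1. \tag{6}$$

For $c=0$ there is nothing to prove. If $c=\infty$ or $\gamma=\infty$, then (6) gives $a\ge c$ as $\lambda\to0$. Otherwise take $\lambda=c/(2c+\gamma)$. Both terms in (6) then equal

$$\frac{c(c+\gamma)}{2c+\gamma}=\Big(\frac1c+\frac1{c+\gamma}\Big)^{-1}.$$

*q.e.d.*

## 6 Two constructions

### Proof of Theorem 3

The two processes will run around a triangle in opposite directions. After runs of certain rare lengths, one of them may also take a step in the direction of the other. This joins two classes to a string, but only on certain time scales.

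**1. The laws.** Passing to a subset, we may assume that $D=\{d_1<d_2<\dots\}$ with $d_{i+1}/d_i\to\infty$. This only increases $d(k)$. Choose $0<\eta<a_0$ such that

$$\frac{a_0-\eta}{b_0-\eta}+\frac{a_0-\eta}{b_0+\gamma_0-\eta}=1. \tag{7}$$

This is possible because the left side exceeds $1$ at $\eta=0$ and vanishes at $\eta=a_0$. Put $\alpha=e^{-b_0}$, $\beta=e^{-\eta}$ and $\delta_k=\frac12(1-\alpha)e^{-\gamma_0k}\,1_{\{k\in D\}}$.

Let $S=\{1,2,3\}$. The law $P_1$ is the stationary Markov chain with the first of the following matrices. The law $P_0$ uses the second, where $k$ is the length of the current run of ones:

$$\begin{pmatrix}\beta&1-\beta&0\\0&\alpha&1-\alpha\\1&0&0\end{pmatrix},\qquad\begin{pmatrix}\alpha&\delta_k&1-\alpha-\delta_k\\1-\beta&\beta&0\\0&1&0\end{pmatrix}.$$

The second rule defines an irreducible, aperiodic, positive recurrent Markov chain on the states $2$, $3$ and $(1,k)$, $k\ge1$. We let $P_0$ be the law of the letters in its stationary version. Both laws are mixing. The stationary mass of $(1,k)$ is a constant times $\alpha^k$.

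**2. The continuity rate.** A conditional probability $P_0(s|u)$ is an average of the rule over the states compatible with $u$. So two words with a common suffix of length $k$ can give different values only if that suffix is $1^k$. In that case the difference is at most $\sup_{j\ge k}\delta_j$. Hence $v_k\le e^{-\gamma_0d(k)}$.

For $k\in D$, comparison of the words $21^k$ and $21^j$, with $j>k$ and $j\notin D$, gives $v_k\ge\delta_k$. Thus $\gamma=\gamma_0$.

**3. The risk.** The only transitions possible under both laws are $11$, $12$ and $22$. So for $n\ge2$ the set $\mathcal L_n$ consists of the words $1^j2^{n-j}$. The two constant words contribute to $B_n$ an amount of order $e^{-b_0n}$. For $0<j<n$ we have, up to constant factors,

$$P_0(1^j2^{n-j})\asymp\beta^{n-j}\sum_{k\ge j}\alpha^k\delta_k\asymp e^{-(b_0+\gamma_0)d(j)-\eta(n-j)},\qquad P_1(1^j2^{n-j})\asymp e^{-\eta j-b_0(n-j)}.$$

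Therefore

$$-\log B_n=\min\Big\{b_0n,\ \min_{0<j<n}\Phi_n(j)\Big\}+O(\log n),$$

where
$$\Phi_n(j)=\max\{(b_0+\gamma_0)d(j)+\eta(n-j),\ \ \eta j+b_0(n-j)\}.$$

Let $\tau\in(0,1)$ be the second fraction in (7). The increasing function $(b_0+\gamma_0)x+\eta(1-x)$ and the decreasing function $\eta x+b_0(1-x)$ both equal $a_0$ at $x=\tau$. Since $d(j)\ge j$, it follows that $\Phi_n(j)\ge a_0n$ always. For $n=\lceil d_i/\tau\rceil$ we have $\Phi_n(d_i)=a_0n+O(1)$. Hence $a=a_0$.

Now let $n=d_{i+1}$. If $j>d_i$, then $d(j)=n$ and $\Phi_n(j)\ge b_0n$. If $j\le d_i$, then $\Phi_n(j)\ge b_0(n-d_i)=b_0n-o(n)$. Hence $b=b_0$. *q.e.d.*

### Proof of Theorem 4

The process $P_0$ will reveal itself by a special letter unless it maintains a hierarchy of counters. A block of length $m$ can hold a counter of size almost exponential in $m$. So the scales grow like the tower, and the total cost of checking the counters stays finite.

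**1. Counters.** Let $\Sigma=\{0,1,2,3\}\times\{0,1\}$ and $S=\Sigma\cup\{*\}$. Put $m_0=1$ and $R_0=4$, and define recursively

$$m_{j+1}=m_jR_j\quad(j\ge0),\qquad e_j=m_j/2^j,\quad R_j=2^{e_j}\quad(j\ge1).$$

Then $e_1=2$ and $e_{j+1}=e_j2^{e_j-1}\ge2^{e_j}$. So the $e_j$ are integers with $e_j\ge T_j$. Consequently $m_j\ge T_j$ and $R_j\ge2^j$ for all $j\ge0$.

For $z\in\Sigma^{m_j}$ define a counter $N_j(z)\in\{0,\dots,R_j-1\}$ as follows. $N_0(z)$ is the first coordinate of the letter $z$. For $j\ge1$, the binary digits of $N_j(z)$ are the second coordinates of the $e_j$ letters $z_i$ with $i\equiv2^{j-1}\pmod{2^j}$.

These residue classes are disjoint for different $j$, and $2^j$ divides $m_j$. So there is a sequence $\xi\in\Sigma^{\mathbb N}$ with the following property. For all $j\ge0$ and $i\ge1$, the $i$-th of its consecutive blocks of length $m_j$ has $N_j\equiv i-1\pmod{R_j}$.

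Put $\phi(k)=\max_{i\le k}i\psi(i)$. Splitting this maximum at $i=m_{j-1}$ gives
$$\frac{\phi(2m_j)}{m_j}\le\frac{\psi(1)}{R_{j-1}}+2\psi(T_{j-1})\qquad(j\ge1).$$
Hence

$$\Gamma:=\sum_{j\ge0}\frac{\phi(2m_j)}{m_j}<\infty .$$

**2. The laws.** We define a function $h$ on words over $\Sigma$. Put $h(\emptyset)=1$. A nonempty word $u$ undergoes the following tests, beginning with $j=0$.

* If $|u|=m_j$ and $N_j(u)=0$, stop with $h(u)=e^{-\phi(2m_j)-jm_j}$.
* Suppose that $u$ ends in $z'z$ with $|z'|=|z|=m_j$ and $N_j(z)\equiv N_j(z')+1\pmod{R_j}$. If $N_j(z)=R_j-1$, go to test $j+1$. Otherwise stop with $h(u)=e^{-\phi(2m_j)}$.
* In all other cases stop with $h(u)=0$.

The procedure terminates because $m_j\to\infty$.

Consider the Markov chain which moves from $u$ to $us$ with probability $h(u)/16$ for each $s\in\Sigma$, emitting $s$. With the remaining probability, which is at least $\frac12$, it moves to $\emptyset$ and emits $*$. On the states accessible from $\emptyset$ it is irreducible, aperiodic and positive recurrent. Its stationary distribution is

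$$\nu(u)=\nu(\emptyset)\,16^{-|u|}\prod_{0\le i<|u|}h(u_{\le i}).$$

Let $P_0$ be the stationary law of the emitted letters. It is mixing. Let $P_1$ be iid. uniform on $\Sigma$.

**3. The continuity rate.** Fix the last $k$ emitted letters. If they contain $*$, they determine the state. Otherwise they determine the outcome of every test with $2m_j\le k$. So either they determine $h$, or every compatible state reaches a test with $2m_j>k$ and has $0\le h\le e^{-\phi(k)}$. Conditional probabilities are averages over compatible states. Hence $v_k\le e^{-\phi(k)}\le e^{-k\psi(k)}$.

**4. Times at which the risk is tiny.** Call a nonempty word *admissible* if $h$ is positive on it and on all its prefixes. We claim that for every $j$ and every admissible $u$:

(i) $u$ reaches test $j$ if and only if $m_j$ divides $|u|$;

(ii) if $|u|=im_j$, then the last block of length $m_j$ has $N_j\equiv i-1\pmod{R_j}$.

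Statement (i) is clear for $j=0$. If (i) holds for $j$, then the prefixes of lengths $m_j,2m_j,\dots$ all undergo test $j$, and none of them stops there with value $0$. This gives (ii) for $j$. By (ii), test $j+1$ is reached exactly when $|u|=im_j$ with $R_j$ dividing $i$. This is (i) for $j+1$.

In particular, every admissible word of length $m_j$ has $h\le e^{-jm_j}$. All nonempty proper prefixes of a word of positive $\nu$-mass are admissible. So the words of length $m_j+1$ have total mass at most $e^{-jm_j}$. Each further letter at least halves the total mass.

For $n=m_j+1$ this gives $P_0(\Sigma^n)=\nu(|u|\ge n)\le2e^{-jm_j}$. By Hölder's inequality,

$$2B_n\le Z_n(t)\le P_0(\Sigma^n)^t\le(2e^{-jm_j})^t .$$

Thus $b=\infty$ and $\liminf_n\frac1n\log Z_n(t)=-\infty$.

**5. Times at which the risk is exponential.** Let $j$ be the largest index for which $m_j$ divides $i$. By the choice of $\xi$, the prefix $\xi_{\le i}$ stops at test $j$. Its value is $e^{-\phi(2m_j)}$, with an extra factor $e^{-jm_j}$ if $i=m_j$. For $n=m_{J+1}$ it follows that

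$$-\sum_{0<i<n}\log h(\xi_{\le i})\le\sum_{j\le J}\Big(\frac n{m_j}\phi(2m_j)+jm_j\Big)\le\Gamma n+2Jm_J=\Gamma n+o(n).$$

Now $P_0(\xi_{\le n})\ge\nu(\xi_{\le n})$ and $P_1(\xi_{\le n})=8^{-n}$. Hence $a\le\Gamma+\log16<\infty$. Since $Z_n(t)\ge2B_n$, we also get $\limsup_n\frac1n\log Z_n(t)>-\infty$. *q.e.d.*

## 7 Conclusion

Measured by the continuity rate, the two ingredients of formula (1) have different ranges of validity. The spectral radii of the Markov minorants determine the rates of the Hellinger sums throughout the range of the tower condition. The strings are guaranteed to determine the rate of the Bayes risk only when memory fades superexponentially. For exponential memory they confine the exponents to the interval from $(1/c+1/(c+\gamma))^{-1}$ to $c$, and the resulting inequality between $a$ and $b$ is best possible. We have not decided whether equality can occur in that inequality for finite positive $a$, $b$ and $\gamma$.
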